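# Cut and Choose: A Short Proof of the Tight Robustness Condition Against Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAB framework of Weber, Xu, Karlaš, Zhang and Li certifies a smoothed classifier when two optimal type II errors sum to more than one, and shows that this condition is tight. Later work reduced the sufficiency half to one line, which we reproduce with credit and do not shorten. The remaining work lies in the tightness half, whose proof constructs two nested likelihood ratio tests. We replace that construction by one exchange of sets, which turns *any* two tests witnessing a violation into a non-robust classifier. The resulting proof of the tight condition uses no densities, likelihood ratios, quantiles or duality. A short lemma based on textbook facts covers exact ties and gives a deterministic classifier for every atomless noise distribution. We show that the deterministic statement can fail for noise with atoms.

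## 1. Introduction

A classifier can be attacked through its test input, its training set, or both. Randomized smoothing [4], [5] defends against such attacks by predicting the label that is most likely under random noise. Weber et al. [1] gave a robustness condition for arbitrary additive noise on the test input and the training features. Their main result has two halves: the condition guarantees robustness (their Theorem 1), and it cannot be weakened (their Theorem 2).

Their proof of both halves constructs Neyman–Pearson tests. It takes densities, proves a lemma about quantiles of the likelihood ratio, randomizes at the threshold, and proves a second lemma about optimality. For tightness, it then uses the fact that the two constructed tests are nested. It is now known that sufficiency needs none of this [2], [3]. This leaves a question: *can the construction be removed from the whole result?*

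We show that it can. The condition concerns two events that may overlap, whereas a classifier supplies two events that are disjoint. Tightness therefore amounts to removing an overlap, and one round of "I cut, you choose" does so.

**Summary of Technical Contributions.**

- We prove tightness by a single exchange, which needs no information about the form of optimal tests.
- We obtain a deterministic worst-case classifier for all atomless noise. This includes uniform noise, where the deterministic rule in [1] can fail.
- We give a three-point example in which only a randomized classifier witnesses tightness.

**Outline.** Section 2 fixes the setting. Section 3 states the two theorems, and Section 4 recovers the backdoor certificates. Sections 5 and 6 discuss earlier work and limitations, and Section 7 concludes. Complete proofs are in Appendix A.

## 2. Threat Model and Method Overview

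### 2.1. Notation

The labels are $1,\dots,C$ with $C\ge2$. An input $w=(x,\mathcal D)$ consists of a test instance $x\in\mathbb R^d$ and a list $\mathcal D$ of $n$ labelled training instances. For $z\in\mathcal Z:=\mathbb R^d\times(\mathbb R^d)^n$, the input $w+z$ is obtained by adding $z$ to the features and keeping the labels. All sets and functions are Borel measurable. A distribution is *atomless* if it gives every point probability zero.

### 2.2. Threat Model and the Goal of Defense

The attacker replaces $w$ by $w+v$, where $v=(\Omega_x,\Delta)$. Here $\Omega_x$ is the test-time pattern and $\Delta=(\delta_1,\dots,\delta_n)$ lists the training-time patterns. The defender knows only bounds on the class probabilities at one of the two inputs, and wants to conclude that the two predictions agree.

### 2.3. Method Overview

A violation of the condition gives an event $A$ on which we would like to predict the original class, and an event $B$ on which we would like to predict a rival. If they overlap, we cut a piece from the unused space that has the same clean probability as the overlap. The rival takes whichever of the two pieces is more likely under attack, and the original class takes the other. The clean probabilities are unchanged, and the attack can only become stronger.

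## 3. Unified Framework for Certified Robustness

### 3.1. Preliminaries

**3.1.1. Smoothed Classifiers.** Let the noise $Z=(X,D)$ have any distribution on $\mathcal Z$. Let $U$ be an independent uniform variable on $[0,1]$, which we call the *coin*. A base classifier $h$ maps an input and a coin value to a label. It is *deterministic* if it ignores the coin. The smoothed classifier is

$$q(y\mid w)=\mathbb P\big(h(w+Z,U)=y\big),\qquad g(w)=\arg\max_y q(y\mid w).$$

Fix $w$ and $v$. Write $\mathbb P_0$ and $\mathbb P_1$ for the laws of $(Z,U)$ and $(Z+v,U)$, and $\mathbb E_0,\mathbb E_1$ for the corresponding expectations. The decision regions $R_y=\{(z,u):h(w+z,u)=y\}$ satisfy

$$q(y\mid w)=\mathbb P_0(R_y),\qquad q(y\mid w+v)=\mathbb P_1(R_y).\tag{1}$$

Since $z\mapsto w+z$ is injective, every partition of $\mathcal Z\times[0,1]$ into $C$ events arises from some base classifier.

An event $E$ can be *cut*: it has subsets of every $\mathbb P_0$-probability in $[0,\mathbb P_0(E)]$, because $t\mapsto\mathbb P_0(E\cap\{u<t\})$ is continuous.

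**3.1.2. Statistical Hypothesis Testing.** A test $\phi:\mathcal Z\to[0,1]$ has type I error $\mathbb E_0\phi$ and type II error $1-\mathbb E_1\phi$. As in [1], $\beta^*(\alpha)$ is the infimum of the type II error over tests with type I error at most $\alpha$.

A test $\phi$ gives the rejection event $\{u<\phi(z)\}$, and an event $E$ gives the test $\phi(z)=\mathbb P((z,U)\in E)$. Both errors are preserved in each direction, so

$$\beta^*(\alpha)=\inf\{\mathbb P_1(E^c):\ \mathbb P_0(E)\le\alpha\}.\tag{2}$$

Requiring $\mathbb P_0(E)=\alpha$ gives the same infimum, since we can enlarge $E$ by a piece cut from $E^c$.

### 3.2. The Robustness Condition and Its Tightness

Fix a label $y_A$ and numbers $0\le p_B<p_A\le1$. The defender's information is

$$q(y_A\mid w)\ \ge\ p_A\ >\ p_B\ \ge\ \max_{y\ne y_A}q(y\mid w).\tag{3}$$

The robustness condition of [1] is $\Gamma>1$, where

$$\Gamma:=\beta^*(1-p_A)+\beta^*(p_B).$$

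**Theorem 1 (Sufficiency).** *If (3) holds and $\Gamma>1$, then $q(y_A\mid w+v)>q(y\mid w+v)$ for all $y\ne y_A$. In particular, $g(w+v)=y_A$.*

*Proof (Sketch).* The events $R_{y_A}^c$ and $R_y$ are feasible in (2). See Appendix A.1. ∎

**Theorem 2 (Tightness).** *Suppose that $1\ge p_A+p_B\ge1-(C-2)p_B$ and $\Gamma\le1$. For any $y_B\ne y_A$, there is a base classifier $h^*$ whose smoothed probabilities $q^*$ satisfy (3) and*

$$q^*(y_A\mid w+v)\le q^*(y_B\mid w+v),$$

*with strict inequality if $\Gamma<1$. If $Z$ is atomless, $h^*$ can be chosen deterministic.*

*Proof (Sketch).* The violation supplies events $A,B$ of clean probabilities $p_A,p_B$ with $\mathbb P_1(A)\le\mathbb P_1(B)$. Since $p_A+p_B\le1$, the unused space is at least as large as their overlap, so the exchange of Section 2.3 applies. The other labels share what is left. See Appendix A.2. ∎

Three observations relate this statement to Theorem 2 of [1].

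- **Ties.** If $\Gamma=1$, inequality (4) below shows that no label can strictly beat $y_A$. The conclusion $g^*(w+v)\ne y_A$ in [1] thus requires ties to be broken against $y_A$. With that convention it follows from Theorem 2.

- **Atoms can make the coin necessary.** Take $d=1$, $C=2$, $D\equiv0$, $\Delta=0$, $\Omega_x=1$ and $(p_A,p_B)=(3/4,1/4)$. Let $X$ be uniform on $\{0,1,2\}$. The test equal to $1$ at $3$, to $3/4$ at $2$ and to $0$ elsewhere has errors $1/4$ and $5/12$, so $\Gamma\le5/6$. However, a deterministic classifier satisfying (3) outputs $y_A$ at all three noise values. It therefore keeps probability at least $2/3$ for $y_A$ after the shift.

- **Rounding does not remove the coin.** The proof in [1] computes the probabilities of a randomized rule, but defines $h^*$ as the arg max of that rule. These can differ. In the preceding example, let $X$ instead be uniform on $[0,3]$. The likelihood ratio test equals $3/8$ on $[1,3]$, so the arg max is $y_A$ there and the attack fails. Theorem 2 provides a deterministic witness in this case too.

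## 4. Provable Robustness Against Backdoors

To certify a backdoored model, take $w=(x+\Omega_x,\mathcal D+\Delta)$ and $v=(0,-\Delta)$, so that the shift removes the training patterns. Assume that $X$ is independent of $D$ and that (3) holds at this $w$. We recover both certificates of [1].

### 4.1. Gaussian Smoothing

Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

**Corollary 1.** *Let the coordinates of $D$ be independent $\mathcal N(0,\sigma^2)$ variables. Then $g(x+\Omega_x,\mathcal D)=y_A$ whenever*

$$\Big(\sum_{i=1}^n\|\delta_i\|_2^2\Big)^{1/2}<\frac\sigma2\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).$$

### 4.2. Uniform Smoothing

**Corollary 2.** *Let the coordinates of $D$ be independent and uniform on $[a,b]$. Then $g(x+\Omega_x,\mathcal D)=y_A$ whenever*

$$\kappa:=\prod_{i=1}^n\prod_{j=1}^d\Big(1-\frac{|\delta_{ij}|}{b-a}\Big)_+>1-\frac{p_A-p_B}{2}.$$

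## 5. Related Work

**Proofs of sufficiency.** Weber, Liu, Li, Zhang and Zhao [2, Eq. (8)] observe, for quantum classifiers, that the classifier is itself a feasible test. Lyu et al. [3, Proposition 2.1] use class indicators as tests in the setting of $f$-differential privacy [6]. This is the shortest proof of Theorem 1 known to us, and Appendix A.1 is that argument.

**Proofs of tightness.** Cohen et al. [4] construct the worst-case classifier for Gaussian noise from half-spaces, using the Neyman–Pearson lemma [7]. Our proof of Corollary 1 is their half-space comparison. Lee et al. [8] sort regions by likelihood ratio, and [1] uses likelihood ratio tests for general noise. Dvijotham et al. [9] obtain tight certificates from convex duality and hockey-stick divergences. Saxena et al. [10] and Rose and Oprea [11] develop dual methods for backdoor attacks. These approaches describe the solution or the dual of the testing problem, which is useful for computing certificates. Our proof of tightness needs neither.

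**Classical ingredients.** Cut and choose is a basic procedure of fair division [12], and exchanging sets of equal mass is a familiar way to explain the Neyman–Pearson lemma. We have not seen it used to separate two arbitrary tests in a tightness proof. Lemma A.1 is classical. Its proof is Lindenstrauss's extreme point argument [13], and the removal of randomization for atomless measures goes back to Dvoretzky, Wald and Wolfowitz [14]. For discrete smoothing, the distinction between fractional and binary base classifiers also appears in [15].

## 6. Limitations

Our simplification concerns the tight condition as a whole, that is, Theorems 1 and 2 together. For Theorem 1 alone, the proof is much shorter than that of [1], but it only matches the known one-line argument.

The exchange is elementary, and it suffices when $\Gamma<1$ and the coin is allowed. For the boundary case $\Gamma=1$, and to remove the coin, we also use the textbook facts stated in Appendix A.2. Finally, the exchange does not evaluate $\beta^*$. An explicit radius still needs a calculation for the chosen noise, and the Gaussian calculation uses the density.

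## 7. Discussion and Conclusion

The robustness condition optimizes over all pairs of events, while a classifier provides only disjoint pairs. Sufficiency holds because every disjoint pair is a pair. Tightness holds because an overlap can be exchanged away at no cost. Neither step depends on what an optimal test looks like.

## References

[1] M. Weber, X. Xu, B. Karlaš, C. Zhang, and B. Li, "RAB: Provable robustness against backdoor attacks," *IEEE S&P*, 2023. arXiv:2003.08904.

[2] M. Weber, N. Liu, B. Li, C. Zhang, and Z. Zhao, "Optimal provable robustness of quantum classification via quantum hypothesis testing," *npj Quantum Information*, 2021. arXiv:2009.10064.

[3] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer, "Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences," *NeurIPS*, 2024. arXiv:2406.10427.

[4] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," *ICML*, 2019. arXiv:1902.02918.

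[5] M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana, "Certified robustness to adversarial examples with differential privacy," *IEEE S&P*, 2019.

[6] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022. arXiv:1905.02383.

[7] J. Neyman and E. S. Pearson, "On the problem of the most efficient tests of statistical hypotheses," *Phil. Trans. R. Soc. A*, vol. 231, 1933.

[8] G.-H. Lee, Y. Yuan, S. Chang, and T. Jaakkola, "Tight certificates of adversarial robustness for randomly smoothed classifiers," *NeurIPS*, 2019. arXiv:1906.04948.

[9] K. Dvijotham et al., "A framework for robustness certification of smoothed classifiers using $f$-divergences," *ICLR*, 2020.

[10] A. Saxena, J. Schuchardt, Y. Scholten, and S. Günnemann, "Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy," arXiv:2605.21780, 2026.

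[11] E. Rose and A. Oprea, "A certified robustness framework for backdoor poisoning attacks using $f$-divergences," arXiv:2610.34934, 2026.

[12] H. Steinhaus, "The problem of fair division," *Econometrica*, vol. 16, 1948.

[13] J. Lindenstrauss, "A short proof of Liapounoff's convexity theorem," *J. Math. Mech.*, vol. 15, pp. 971–972, 1966.

[14] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[15] H. Chen et al., "Towards the worst-case robustness of large language models," arXiv:2501.19040, 2025.

[16] W. Rudin, *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[17] W. Sierpiński, "Sur les fonctions d'ensemble additives et continues," *Fund. Math.*, vol. 3, 1922.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $y\ne y_A$. By (1) and (3), $\mathbb P_0(R_{y_A}^c)\le1-p_A$ and $\mathbb P_0(R_y)\le p_B$. Hence (2) gives

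$$q(y_A\mid w+v)-q(y\mid w+v)=\mathbb P_1(R_{y_A})+\mathbb P_1(R_y^c)-1\ \ge\ \Gamma-1,\tag{4}$$

which is positive when $\Gamma>1$. ∎

### A.2. Proof of Theorem 2

Choose rejection events $A^c$ and $B$ with type I errors exactly $1-p_A$ and $p_B$, whose type II errors sum to at most one. If $\Gamma<1$, the definition of the infimum provides them, with sum strictly below one. If $\Gamma=1$, use Lemma A.1 below. Thus

$$\mathbb P_0(A)=p_A,\qquad \mathbb P_0(B)=p_B,\qquad \mathbb P_1(A)\le\mathbb P_1(B),$$

and the last inequality is strict if $\Gamma<1$.

*Cut.* Let $I=A\cap B$. Since

$$\mathbb P_0\big((A\cup B)^c\big)=1-p_A-p_B+\mathbb P_0(I)\ \ge\ \mathbb P_0(I),$$

we can cut a set $J\subseteq(A\cup B)^c$ with $\mathbb P_0(J)=\mathbb P_0(I)$.

*Choose.* If $\mathbb P_1(J)\le\mathbb P_1(I)$, replace $I$ by $J$ in $A$. Otherwise, replace $I$ by $J$ in $B$. The resulting events $A',B'$ are disjoint, still have $\mathbb P_0$-probabilities $p_A,p_B$, and satisfy

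$$\mathbb P_1(A')\le\mathbb P_1(A)\le\mathbb P_1(B)\le\mathbb P_1(B').\tag{5}$$

Let $h^*$ output $y_A$ on $A'$ and $y_B$ on $B'$. The remainder has $\mathbb P_0$-probability $1-p_A-p_B\le(C-2)p_B$. If $C>2$, cut it into $C-2$ parts of equal $\mathbb P_0$-probability, one for each remaining label. If $C=2$, it is $\mathbb P_0$-null, and we assign it to $y_B$. By (1), $h^*$ satisfies (3), and (5) gives the claimed inequality.

If $Z$ is atomless, take $A$ and $B$ from Lemma A.1, so that they depend only on $z$, and make every cut in $\mathcal Z$ using (F2) below. The same construction then gives a deterministic $h^*$. ∎

**Ties and removal of the coin.** These two cases use the following standard facts.

- **(F1)** A continuous linear functional on a real Hilbert space attains its maximum over any nonempty closed bounded convex set at an extreme point of that set. This is weak compactness together with the Krein–Milman theorem [16, Chapter 3].
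- **(F2)** If $\nu$ is a finite Borel measure on a Euclidean space with no point masses, then every Borel set $S$ has Borel subsets of every measure in $[0,\nu(S)]$ [17].

**Lemma A.1.** *For each $\alpha\in[0,1]$, some event $E$ has $\mathbb P_0(E)=\alpha$ and $\mathbb P_1(E^c)=\beta^*(\alpha)$. If $Z$ is atomless, $E$ can be chosen to depend only on $z$.*

*Proof.* Let $\mu$ be the sum of the laws of $Z$ and $Z+v$. The functionals $\mathbb E_0,\mathbb E_1$ are continuous on $L^2(\mu)$. The set

$$K=\{\phi\in L^2(\mu):0\le\phi\le1,\ \mathbb E_0\phi=\alpha\}$$

is closed, bounded and convex, and contains the constant $\alpha$. By (F1), $\mathbb E_1$ is maximized over $K$ at an extreme point $\phi$. The event $E=\{u<\phi(z)\}$ proves the first claim.

Now let $Z$ be atomless and put $m=\min\{\phi,1-\phi\}$. Halving the measure $S\mapsto\mathbb E_0[m\mathbf 1_S]$ by (F2) gives a function $s:\mathcal Z\to\{-1,1\}$ with $\mathbb E_0[ms]=0$. Both $\phi+ms$ and $\phi-ms$ lie in $K$. Since $\phi$ is extreme, $m=0$ holds $\mu$-almost everywhere, and we may take $E=\{\phi(z)=1\}$. ∎

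### A.3. Proof of Corollary 1

The case $\Delta=0$ is immediate. Otherwise, view $\Delta$ as a vector in $\mathbb R^{nd}$, write $\xi$ for the training component of $z$, and set

$$\rho=\frac{\|\Delta\|_2}{\sigma},\qquad T=-\frac{\langle\xi,\Delta\rangle}{\sigma\|\Delta\|_2}.$$

Then $T$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\rho,1)$ under $\mathbb P_1$, and $d\mathbb P_1=e^{\rho T-\rho^2/2}\,d\mathbb P_0$.

For $0<\alpha<1$, put $t=\Phi^{-1}(1-\alpha)$ and $c=e^{\rho t-\rho^2/2}$. The signed measure $\mathbb P_1-c\,\mathbb P_0$ is largest on $\{T>t\}$, the set where its density is positive. So $\mathbb P_0(E)\le\alpha$ implies

$$\mathbb P_1(E)\le\mathbb P_1(T>t)+c\big(\mathbb P_0(E)-\alpha\big)\le\mathbb P_1(T>t),$$

with equality for $E=\{T>t\}$. Hence $\beta^*(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\rho)$. This also holds at $\alpha=0$, since $\mathbb P_0$-null sets are $\mathbb P_1$-null. The condition $\Gamma>1$ now reads

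$$\Phi\big(\Phi^{-1}(p_A)-\rho\big)>\Phi\big(\Phi^{-1}(p_B)+\rho\big).$$

This is the stated bound, so Theorem 1 applies. ∎

### A.4. Proof of Corollary 2

Let $O$ be the event that the training component of $z$ lies in both $[a,b]^{nd}$ and $[a,b]^{nd}-\Delta$. The measures $\mathbb P_0$ and $\mathbb P_1$ agree on subsets of $O$, and $\mathbb P_0(O)=\kappa$. If $\mathbb P_0(E)\le\alpha$, then

$$\mathbb P_1(E^c)\ge\mathbb P_0(O\setminus E)\ge\kappa-\alpha.$$

Thus $\Gamma\ge2\kappa-(1-p_A)-p_B>1$, and Theorem 1 applies. ∎
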